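# Single-Peakedness Beyond Non-Increasing Weights: Algorithms and a Dichotomy for OWA-based Multi-Winner Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

OWA-based multi-winner rules with non-increasing weights can be evaluated in polynomial time on single-peaked profiles (Peters 2018). We extend this theorem to weights that may increase. To every weight vector we attach a number $\tau$, its *width*, and we find an optimal committee among $m$ candidates in time $m^{\tau}$ times a polynomial. Non-increasing vectors are exactly those of width $0$. The median, every fixed quantile, the Hurwicz operator and the interquartile mean have bounded width, so they are also tractable on single-peaked profiles.

We then prove a converse for rules given by one polynomial-time computable sequence of non-negative weights, with utilities written in binary. Such a rule is tractable on single-peaked profiles if and only if the sequence is non-increasing or eventually constant. The converse assumes that FPT ≠ W[1], and that no polynomial-time algorithm solves Max-Cut for infinitely many graph sizes.

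## 1 Introduction

How much a voter values a committee depends on how she will use it. She may consult only her favourite member, benefit from several members, or worry about the worst one. Skowron, Faliszewski and Lang (2016) model these attitudes by an *ordered weighted average* (OWA): the voter's utility for her $\ell$-th favourite among the $k$ members is counted with weight $\alpha_\ell$. The resulting rules include Chamberlin–Courant and Proportional Approval Voting, and they are typically NP-hard to evaluate.

Peters (2018) proved that single-peaked preferences make these rules tractable, provided that $\alpha_1\ge\dots\ge\alpha_k$. Later work has relaxed the assumption on the preferences. Peters and Lackner (2020) treat preferences single-peaked on a circle. For approval ballots, Sornat, Vassilevska Williams and Xu (2022) allow a few candidates to lie off the axis. Manurangsi and Sornat (2026) and Avramidis et al. (2026) settle the voter interval domain, and the latter also cover linearly consistent profiles. All these results concern non-increasing weights.

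That assumption excludes natural rules. A voter who wants a majority of the committee to be acceptable cares about its *median* member. A cautious voter may use the Hurwicz operator, which mixes the best and the worst member. A voter who ignores outliers uses a trimmed mean. On single-peaked profiles, we know of algorithms only for vectors whose non-zero entries lie in a bounded number of initial positions (Elkind and Lackner 2015) or final positions (Peters 2018, in a footnote). The closest hardness results, due to Alimi et al. (2026) and Zhou et al. (2026), concern the voter interval domain and give each voter her own satisfaction threshold.

We prove two main results about single-peaked profiles.

- **An algorithm for arbitrary weights** (Theorem 4). An optimal committee can be found in time $m^{\tau(\alpha)}$ times a polynomial, where $\tau(\alpha)$ is the width of the weight vector. Peters' theorem is the case $\tau=0$. The median, the Hurwicz operator, means trimmed by a fixed rational fraction, and the two special cases just mentioned all have bounded width.
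- **A dichotomy** (Theorem 11). Suppose a rule uses the first $k$ terms of a fixed, polynomial-time computable, non-negative sequence, as Thiele rules do. Under the two complexity assumptions in the abstract, the rule is tractable exactly when the sequence is non-increasing or eventually constant. Our algorithm therefore solves every tractable rule of this kind in polynomial time.

We also classify weights sampled from a polynomial, and show that the "$t$-th favourite" rule is NP-hard when $t$ is part of the input. All our lower bounds use approval ballots, in one case with voter weights written in binary. We claim no lower bounds for Borda utilities.

The algorithm changes the variables. Instead of asking which candidates are elected, it asks where the $i$-th committee member from the left is located. The score then splits into interactions between pairs of seats, whose signs are those of the differences $\alpha_{d+1}-\alpha_d$.

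Once this is seen, known tools apply. Threshold variables for ordered labels are used by Ishikawa (2003). Complementing variables to obtain total unimodularity goes back at least to Hansen and Simeone (1986). Our width is modelled on backdoor treewidth (Ganian, Ramanujan and Szeider 2017) and $\mathcal H$-treewidth (Eiben et al. 2021), and we compute it in the manner of Arnborg, Corneil and Proskurowski (1987).

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$, and let $\mathbb 1[\cdot]$ denote the indicator of a condition.

**Total Unimodularity.** Consider a linear program whose constraints are inequalities $z\le z'$ between variables, together with integral lower and upper bounds on each variable. Its matrix is totally unimodular. Hence in polynomial time we can find an integral optimum or detect infeasibility (Schrijver 1998).

**OWA-based Rules.** There are $m$ candidates. Each voter $v$ has a non-negative rational utility $u_v(c)$ for each candidate $c$, written in binary. This covers approval ballots, as well as weak orders combined with any non-increasing scoring vector. A *committee* is a set $W$ of exactly $k$ candidates. For $\alpha\in\mathbb Q^k$, its score is
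$$\operatorname{sc}(W)=\sum_v\sum_{\ell=1}^k\alpha_\ell\,u_v^{(\ell)}(W),$$
where $u_v^{(\ell)}(W)$ is the $\ell$-th largest utility that $v$ assigns to a member of $W$. We seek a committee of maximum score. Throughout, $f(x)=\alpha_1+\dots+\alpha_x$ and $f(0)=0$.

**Single-Peaked Preferences.** A profile is *single-peaked* if the candidates can be placed on an axis so that every set $\{c:u_v(c)\ge\theta\}$ is an interval. Such an axis can be found in polynomial time (Booth and Lueker 1976). We number the candidates $1,\dots,m$ along it. The following decomposition also underlies Peters' integer program.

**Proposition 1.** *Given a single-peaked profile, we can compute in polynomial time weights $\omega_I\ge0$ on the intervals $I$ of the axis such that*
$$\operatorname{sc}(W)=\sum_I\omega_I\,f(|W\cap I|).\tag{1}$$

*Proof.* Let $\theta_1<\dots<\theta_r$ be the positive values of $u_v$. Put $\theta_0=0$ and $I_j=\{c:u_v(c)\ge\theta_j\}$. Then $u_v^{(\ell)}(W)=\sum_j(\theta_j-\theta_{j-1})\mathbb 1[|W\cap I_j|\ge\ell]$. Multiply by $\alpha_\ell$ and sum over $\ell$ and $v$. ∎

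Conversely, every function of the form (1) is the score of a single-peaked profile: take one voter with utility $\omega_I$ on $I$ and $0$ elsewhere. We call this a *weighted approval profile*. An integral weight can be replaced by that many ordinary approval voters.

**Rises and Falls.** Put $\beta_d=\alpha_{d+1}-\alpha_d$. The index $d$ is a *rise* if $\beta_d>0$, a *fall* if $\beta_d<0$, and a *jump* in either case.

## 3 The Median and Other Rules of Bounded Width

List the members of a committee as $p_1<\dots<p_k$, and say that $p_i$ occupies *seat* $i$. Define
$$U(p,p')=\sum_{I=[a,b]}\omega_I\,\mathbb 1[p\ge a]\,\mathbb 1[p'\le b].$$
For $p\le p'$, this is the total weight of the intervals containing both candidates.

**Proposition 2.** *For every $\alpha$ and every single-peaked profile,*
$$\operatorname{sc}(W)=\alpha_1\sum_iU(p_i,p_i)+\sum_{i<j}\beta_{j-i}\,U(p_i,p_j).\tag{2}$$

*Proof.* Suppose that $I$ contains $x$ members. They occupy consecutive seats, so for $1\le d<x$ exactly $x-d$ pairs of them are $d$ seats apart. The coefficient of $\omega_I$ on the right is therefore $\alpha_1x+\sum_{d<x}\beta_d(x-d)=f(x)$. ∎

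We record the interactions in (2) in the *seat graph* of $\alpha$, whose vertex set is $[k]$. Seats $i<j$ are joined by

- a *positive* edge if $j-i=1$ or $j-i$ is a fall;
- a *negative* edge if $j-i$ is a rise.

Both edges may be present. For $S\subseteq[k]$, let $\partial S$ be the set of seats outside $S$ that have a neighbour in $S$. As usual for signed graphs, $S$ is *balanced* if it can be coloured red and blue so that, inside $S$, positive edges join equal colours and negative edges join different colours.

For example, take $\alpha=(0,0,1,1)$, which adds up a voter's two worst members. The score is $U(p_1,p_3)+U(p_2,p_4)$. The positive edges are $12$, $23$, $34$, and the negative edges are $13$, $24$. The set of all seats is not balanced. The set $\{1,2,4\}$ is balanced, with seat $4$ as the only blue seat. The next proposition shows that this suffices to optimise seats $1,2,4$ once $p_3$ is fixed.

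In general, let $\pi$ assign a candidate to each seat of $\partial S$. Consider the non-zero terms of (2), and the constraints $p_i<p_{i+1}$, that involve a seat of $S$. They involve only seats of $S\cup\partial S$. Let $V(S,\pi)$ be the maximum sum of these terms subject to these constraints, or $-\infty$ if the constraints cannot be met. The optimal score is $V([k],\emptyset)$.

**Proposition 3.** *If $S$ is balanced, then $V(S,\pi)$ is the value of a totally unimodular program of polynomial size.*

*Proof.* Use binary variables $z_{i,a}=\mathbb 1[p_i\ge a]$ for $a\in[m+1]$. For $i\in\partial S$ these are constants. For $i\in S$, the constraints
$$z_{i,1}=1,\qquad z_{i,m+1}=0,\qquad z_{i,a+1}\le z_{i,a}$$
say that the variables encode a candidate. The condition $p_i<p_{i+1}$ becomes $z_{i,a}\le z_{i+1,a+1}$ for all $a\in[m]$.

Since $\mathbb 1[p_i=a]=z_{i,a}-z_{i,a+1}$, every term involving just one seat of $S$ is linear. For seats $i<j$ in $S$, the interval $I=[a,b]$ contributes
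$$\beta_{j-i}\,\omega_I\,z_{i,a}(1-z_{j,b+1}).$$
The product $z_{i,a}z_{j,b+1}$ thus has a non-negative coefficient if $j-i$ is a fall, and a non-positive coefficient if $j-i$ is a rise.

Now substitute $1-z$ for every variable $z$ of a blue seat. The coefficient of a product changes sign exactly when its seats have different colours. By balance, all products now have non-negative coefficients. Every inequality between two variables relates seats of the same colour, so it still has the form $z\le z'$.

Finally, replace each product $zz'$ by a new variable $y\in[0,1]$ with $y\le z$ and $y\le z'$. As its coefficient is non-negative, the optimum is unchanged. The program now has the form described in Section 2. ∎

To treat unbalanced sets, we fix seats one at a time. Call a connected set $S$ of seats *$\tau$-reducible* if $|\partial S|\le\tau$ and either

- $S$ is balanced, or
- there is a seat $i\in S$ such that every connected component of $S\setminus\{i\}$ is $\tau$-reducible.

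The *width* $\tau(\alpha)$ is the least $\tau$ for which $[k]$ is $\tau$-reducible. It is at most $k-1$.

The positive edges $\{i,i+1\}$ connect all seats. Hence the width is $0$ if and only if $[k]$ is balanced, which happens if and only if $\alpha$ has no rise.

**Theorem 4.** *Given $\alpha\in\mathbb Q^k$ and a single-peaked profile, an optimal committee can be found in time $m^{\tau(\alpha)}\cdot N^{O(1)}$, where $N$ is the input length.*

*Proof.* A connected set $S$ is a component of $[k]\setminus\partial S$. So there are at most $(\tau+1)k^{\tau+1}$ connected sets with $|\partial S|\le\tau$, and we can list them. We process them by increasing size to decide which are $\tau$-reducible, testing balance by propagating colours. Trying $\tau=0,1,\dots$ yields the width and a recursion tree witnessing it. The tree has at most $k$ nodes, since each inner node removes a new seat and the leaves are disjoint sets of remaining seats.

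For each node $S$, working upwards, we compute $V(S,\pi)$ for each of the at most $m^\tau$ assignments $\pi$. At a leaf we use Proposition 3.

At an inner node, let $i$ be the removed seat and let $S_1,\dots,S_r$ be the components of $S\setminus\{i\}$. Note that $\partial S_j\subseteq\partial S\cup\{i\}$. Every term or constraint involving $S$ either involves exactly one $S_j$, or involves only $i$ and seats of $\partial S$. For each of the $m$ values of $p_i$, we check the constraints of the second kind, evaluate the terms of the second kind, and add the stored values for $S_1,\dots,S_r$. The best result is $V(S,\pi)$.

Stored maximisers give an optimal committee. Since $k\le m$, the time bound follows. ∎

The width can often be bounded from the positions of the jumps alone.

**Proposition 5.** *Let $c\ge1$ be an integer.*

1. *If every rise is at least $k-c$, then $\tau(\alpha)\le c$.*
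2. *If every fall is at most $c$ and every rise is at least $k/2$, then $\tau(\alpha)\le c$.*
3. *If every jump is within distance $c$ of an integer multiple of a real number $h>0$, then $\tau(\alpha)\le2(c+1)\lceil k/h\rceil$.*

*Proof.* In any recursion, $\partial S$ consists of seats that were removed earlier. So if $[k]\setminus X$ is balanced, removing only seats of $X$ shows that $\tau(\alpha)\le|X|$.

For (1), let $X$ consist of the first $c$ seats. It meets every negative edge.

For (2), let $X$ consist of the seats $i$ with $\lfloor k/2\rfloor<i\le\lfloor k/2\rfloor+c$. Colour the seats to its left red and those to its right blue. Positive edges are too short to cross $X$, and negative edges are too long to stay on one side.

For (3), let $\rho(i)$ be the distance from $i$ to $h\mathbb Z$. Along any edge, $\rho$ changes by at most $c$. Always remove a seat of least $\rho$ from the current set. Let $S$ arise in this recursion, and put $y=\min_{i\in S}\rho(i)$. A seat of $\partial S$ was removed from a superset of $S$ and has a neighbour in $S$, so its $\rho$-value lies in $[y-c,y]$. The range $[0,k]$ is covered by $2\lceil k/h\rceil$ segments on which $\rho$ is linear with slope $\pm1$. Each segment contains at most $c+1$ such seats. ∎

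This gives the following bounds.

| Operator | Weights | Width at most | Case |
|---|---|---|---|
| Hurwicz | $(\lambda,0,\dots,0,1-\lambda)$ | $1$ | (1) |
| Worse half | $1$ on the last $\lfloor k/2\rfloor$ positions | $1$ | (2) |
| Olympic mean | $(0,1,\dots,1,0)$ | $4$ | (3), $h=k$ |
| Median | $1$ at position $\lceil k/2\rceil$ | $8$ | (3), $h=k/2$ |
| Interquartile mean | $1$ except on $\lfloor k/4\rfloor$ positions at each end | $16$ | (3), $h=k/4$ |
| Step weights | jumps only at rounded multiples of $k/b$, for an integer $b$ | $4b$ | (3), $h=k/b$ |
| $t$-th favourite | $1$ at position $t$ | $4\lceil k/t\rceil$ | (3), $h=t$ |

**Corollary 6.** *On single-peaked profiles, the rules in the table can be evaluated in polynomial time, provided that $b$ is fixed and that $t\ge\varepsilon k$ for a fixed $\varepsilon>0$.*

## 4 Non-Decreasing Weight Sequences

In this section and the next, $\alpha_1,\alpha_2,\dots$ is a fixed sequence of non-negative rationals, and $\alpha_i$ is computable in time polynomial in $i$. For committee size $k$, the rule uses the first $k$ terms. Hardness refers to deciding whether some committee reaches a given score.

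Our reductions follow a common plan. We designate some committees as *standard*. We then build a weighted approval profile $H$ whose optimal committees are exactly the standard ones, all others being worse by at least some $\gamma>0$.

A function on standard committees is *expressible* if, up to an additive constant, it agrees on them with the score of a weighted approval profile $\Psi$ on the same axis. Non-negative combinations of expressible functions are expressible. If $\Psi$ has total weight $\Omega$, then all its scores lie in $[0,\Omega f(k)]$. So for $K>\Omega f(k)/\gamma$, optimising the profile $KH+\Psi$ amounts to optimising the expressed function over standard committees.

With non-decreasing weights, candidates complement each other, so it is not obvious how to force a choice between alternatives. We obtain such choices from the arithmetic of the committee size.

**The Construction.** Suppose that $\alpha$ is non-decreasing and has infinitely many rises. Fix a rise $d$. Given integers $\kappa,q\ge2$, put $r=2\kappa^2$. Choose an even integer $M\ge\max(d,r2^{r+1})$ and a rise $D\ge(2\kappa+1)M$.

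There are $r$ *groups* $(a,j)$, for $a\in[\kappa]$ and $j\in[2\kappa]$, placed on the axis in lexicographic order. Assign to them the distinct sizes $M+2^0,\dots,M+2^{r-1}$. A group $g$ of size $s_g$ consists of $q$ consecutive *blocks* of $s_g$ candidates each.

The groups $(a,1),\dots,(a,2\kappa)$ form *row* $a$. Between rows $a$ and $a+1$, insert one *filler block* of
$$D+M/2-\sum_js_{(a,j)}$$
candidates. This number exceeds $M$. Let $F$ be the total number of fillers, and put $k=F+\sum_gs_g$. Note that $k$ does not depend on $q$.

A standard committee consists of all fillers and one whole block from each group. We write $b_g\in[q]$ for the index of the block chosen in $g$.

**Proposition 7.** *There is a weighted approval profile whose optimal committees are exactly the standard ones.*

*Proof.* Every block has size $s>d$, so $f$ is convex and not linear on $\{0,\dots,s\}$. On this range we thus have $sf(x)/f(s)\le x$, with equality only for $x\in\{0,s\}$.

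Give each block of a group the weight $s/f(s)$, and each filler block the weight $2s/f(s)$. Then every committee scores at most $k+F$. Equality holds exactly when the committee contains all fillers and is a union of blocks.

Suppose that such a committee takes $n_e$ blocks from the group of size $M+2^e$. Then
$$\sum_en_e(M+2^e)=rM+2^r-1.$$
Because $M\ge r2^{r+1}$, the left side is too large if $\sum_en_e>r$ and too small if $\sum_en_e<r$. So $\sum_en_e=r$ and $\sum_en_e2^e=2^r-1$. A sum of $r$ powers of two with a repeated term has fewer than $r$ ones in binary. Hence every $n_e$ equals $1$. ∎

In all standard committees, a given group occupies the same seats. Call two groups *linked* if a seat of one and a seat of the other differ by a rise. Consecutive groups of a row are linked through $d$.

For links between rows, put $O_a=(a-1)(D+M/2)$, the number of seats before row $a$. Since $2^r\le M/2$, the seats of group $(a,j)$ include $O_a+(j-\frac12)M$ and $O_a+jM$. So those of $(a+1,j)$ include $O_a+D+jM$ and $O_a+D+(j+\frac12)M$. Thus $(a+1,j)$ is linked through $D$ to both $(a,j)$ and $(a,j+1)$.

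Call $\psi:[q]^2\to\mathbb Z$ *submodular* if all its mixed differences
$$\psi(b,b')-\psi(b-1,b')-\psi(b,b'-1)+\psi(b-1,b'-1)$$
are non-positive.

**Proposition 8.** *Every rational-valued function of a single $b_g$ is expressible. If $g$ and $g'$ are linked, so is every submodular function $\psi(b_g,b_{g'})$.*

*Proof.* For the first claim, add a constant to make the function non-negative, and weight the blocks of $g$ accordingly.

For the second, let $g$ lie to the left of $g'$. Let $s,s'$ be their sizes, and let $T$ be the number of seats between them. The interval from the start of block $b$ of $g$ to the end of block $b'$ of $g'$ contains
$$T+s\,\mathbb 1[b_g\ge b]+s'\,\mathbb 1[b_{g'}\le b']$$
members. Up to functions of one variable, its score is $\Delta\,\mathbb 1[b_g\ge b]\,\mathbb 1[b_{g'}\le b']$, where
$$\Delta=f(T+s+s')-f(T+s)-f(T+s')+f(T).$$
This $\Delta$ is the sum of $\beta_{j-i}$ over the seats $i$ of $g$ and $j$ of $g'$, so it is positive. Hence $-\mathbb 1[b_g\ge b]\,\mathbb 1[b_{g'}\ge b']$ is expressible for all $b,b'\ge2$. Up to functions of one variable, $\psi$ is a combination of these functions, and the coefficients are its negated mixed differences. ∎

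**Theorem 9.** *If $\alpha$ is non-decreasing and not eventually constant, then winner determination is W[1]-hard with parameter $k$, even for unweighted single-peaked approval ballots.*

*Proof.* We reduce from Clique, using the grid tiling encoding of Marx (2007). Let $G$ be a simple graph on $[\nu]$, and put $q=\nu^2$. Identify each $\pi\in[q]$ with a pair $(x(\pi),y(\pi))$ in lexicographic order, so that $x(\cdot)$ is non-decreasing. Then $G$ has a $\kappa$-clique if and only if there are $\pi_{a,j}\in[q]$, for $a,j\in[\kappa]$, such that:

- **(G1)** the two entries of $\pi_{a,j}$ are equal if $a=j$, and adjacent in $G$ otherwise;
- **(G2)** $x(\pi_{a,j})=x(\pi_{a,j+1})$;
- **(G3)** $y(\pi_{a,j})=y(\pi_{a+1,j})$.

In the construction above, put $\pi_{a,j}=b_{(a,2j-1)}$ and $\bar\pi_{a,j}=q+1-b_{(a,2j)}$. Add up the following terms, wherever their indices exist:

1. $-\mathbb 1[\pi_{a,j}\text{ violates (G1)}]$;
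2. $-\big(x(\bar\pi_{a,j})-x(\pi_{a,j+1})\big)^2$;
3. $-\mathbb 1[y(\pi_{a,j})\ne y(\pi_{a+1,j})]-2\pi_{a,j}\pi_{a+1,j}$;
4. $2\bar\pi_{a,j}\pi_{a+1,j}$;
5. $-3q(\bar\pi_{a,j}-\pi_{a,j})^2$.

Term 1 depends on one group, and each other term depends on two linked groups. In terms 2, 4 and 5, the mixed part is a product of a non-increasing function of one block index and a non-decreasing function of the other, so it is submodular. In term 3, the indicator has mixed differences of absolute value at most $2$, and the product contributes $-2$. By Proposition 8, the sum is expressible.

Write $\delta=\bar\pi_{a,j}-\pi_{a,j}$. The product in term 3, together with terms 4 and 5, gives $2\delta\pi_{a+1,j}-3q\delta^2$, or just $-3q\delta^2$ in the last row. This is zero for $\delta=0$ and negative otherwise. So the whole sum is at most $0$, with equality exactly when $\bar\pi=\pi$ and (G1)–(G3) hold.

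Finally, $k$ is a computable function of $\kappa$. So is a common denominator for all weights and scores, and hence a lower bound on $\gamma$. After clearing denominators, all weights are integers bounded by a computable function of $\kappa$ times a polynomial in $\nu$. Replacing weights by copies of voters completes the parameterised reduction. ∎

## 5 Non-Monotone Weight Sequences

Now suppose that $\alpha$ has a rise $d$, a fall $e$, and infinitely many jumps. If possible, choose $d>e$. Constants in this section may depend on $\alpha$. We have $\alpha_{d+1}>0$ and $\alpha_e>0$. However, $\alpha_1$ may vanish, so we cannot rely on voters who approve a single candidate.

A string $x\in\{0,1\}^n$ records which of $n$ consecutive candidates are elected, and $|x|$ is its number of ones. A *test* is a function of $x$ that equals, up to an additive constant, the score (1) of the padded string $1^Lx1^L$, for some $L$ and some non-negative interval weights. For instance, $f(d+x_1)$ is a test, and so $x_1$ is a test. By symmetry, so is $x_n$.

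A set of strings is *enforceable* if it is the set of maximisers of $T(x)-\lambda|x|$ for some test $T$ and some rational $\lambda>0$. By scaling we may take $\lambda=1$. We can *refine* an enforceable set: the maximisers of another test $T'$ within it are again enforceable, using $T+\varepsilon T'$ for small $\varepsilon>0$.

**Proposition 10.** *The following sets are enforceable:*
$$A=\{10,\ 01\},\qquad B=\begin{cases}\{1010,\ 0101\}&\text{if }e=1,\\ \{110,\ 011\}&\text{if }e\ge2,\end{cases}\qquad C=\{10\,1^{d-1}01,\ \ 01\,1^{d-1}10\}.$$
*In each set, either string is strictly preferred to the other by some test.*

*Proof.* Put $\lambda=(\alpha_e+\alpha_{e+1})/2>0$. On $y\in\{0,1,2\}$, the function $f(e-1+y)-\lambda y$ has the unique maximiser $y=1$. Taking $y=|x|$ enforces $A$.

*The set $B$ for $e=1$.* The function $f(x_1+x_2)+f(x_3+x_4)-\lambda|x|$ enforces $x_1+x_2=x_3+x_4=1$. Refine by the test $f(x_2+x_3)+\lambda(x_1+x_4)$. On the remaining strings it equals $f(y)-\lambda y+2\lambda$ with $y=x_2+x_3$, so it selects $y=1$.

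*The set $B$ for $e\ge2$.* The function $\beta_df(e-1+y)-\beta_ef(d-1+y)$ is a positive combination of two shifts of $f$. On $\{0,1,2\}$ its second difference vanishes, and its slope is $\beta_d\alpha_e-\beta_e\alpha_d>0$. Hence $x_1+x_2$ and $x_2+x_3$ are tests. Take
$$T(x)=f(e-2+|x|)+K(x_1+x_2)+K(x_2+x_3).$$
Then $T(x)-(\lambda+K)|x|=f(e-2+|x|)-\lambda|x|+Kx_2$. For large $K$, the maximisers have $x_2=1$, and then $x_1+x_3=1$.

*The set $C$.* Here $n=d+3$. We first enforce the set $P$ of the four strings $x'1^{d-1}x''$ with $x',x''\in A$.

Suppose $d>e$. Start from
$$f(e-1+x_1+x_2)+f(e-1+x_{n-1}+x_n)-\lambda|x|,$$
and put a large weight on each window of $e$ consecutive positions among the middle $d-1$. Since $\alpha_e>0$, the windows force all middle positions to be $1$. The maximisers are then exactly $P$.

Otherwise, no rise exceeds $e$. So $\alpha$ is non-increasing from position $e$ on, and it has infinitely many falls. Choose a fall $e'>e+d$, and put $\lambda'=(\alpha_{e'}+\alpha_{e'+1})/2>0$. Among integers $y\ge e$, the function $f(y)-\lambda'y$ has the unique maximiser $e'$. For $j=2,\dots,d+1$, let
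$$y_j=e'-(j-1)+\sum_{i\le j}x_i,\qquad y_j'=e'-(d+2-j)+\sum_{i>j}x_i.$$
These numbers are at least $e$, and their total is $d|x|$ plus a constant. They all equal $e'$ exactly when $x\in P$. Hence $\sum_j(f(y_j)+f(y_j'))-d\lambda'|x|$ enforces $P$.

In both cases, refine $P$ by the test $f(x_2+\dots+x_{n-1})+\mu(x_1+x_n)$, where $\mu=(\alpha_d+\alpha_{d+1})/2$. On $P$ it equals $f(d-1+y)-\mu y+2\mu$ with $y=x_2+x_{n-1}$. Its values at $y=0$ and $y=2$ are equal and exceed its value at $y=1$. This leaves $C$.

For the last claim, the test $x_1$ prefers the first string of each set. The second string is preferred by $x_n$ in $A$ and $B$, and by $f(x_2+\dots+x_{n-1})$ in $C$. ∎

**Cells and Ports.** Fix $L\ge e$ large enough for all these tests. A *cell* of type $A$, $B$ or $C$ is a run of candidates of the corresponding length. We place cells on the axis, with at least $L$ *fillers* between consecutive cells and at both ends. A standard committee contains all fillers and, in each cell, one of the two permitted strings. The two strings of a type have equally many ones, so this determines $k$.

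We enforce standardness in two steps. Heavy weights on all windows of $e$ consecutive fillers force every filler to be elected. Given this, the sum of $|x|$ over all cells is fixed by the committee size. So the sum of the enforcing tests, each scaled to $\lambda=1$, is maximised exactly by the standard committees, with a constant gap. (Alimi et al. (2026) also use the size constraint to absorb linear terms.)

The *left port* of a cell is the gap after its first candidate, and the *right port* is the gap before its last candidate. Suppose that $O$ members precede the cell, and let $\xi$ be the first digit of its string. The number of members to the left of each port is as follows.

| Type | Left port | Right port |
|---|---|---|
| $A$ | $O+\xi$ | $O+\xi$ |
| $B$ | $O+\xi$ | $(O+1)+\xi$ |
| $C$ | $O+\xi$ | $(O+d)+(1-\xi)$ |

Each entry is a constant, the port's *level*, plus a *bit*. By the last claim of Proposition 10, every function of a single bit is expressible.

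Suppose that the levels of two ports differ by a jump $D$. Let $\xi$ be the bit of the lower port and $\xi'$ that of the higher one. The interval between them scores
$$f(D+\xi'-\xi)=f(D)+\frac{\alpha_D+\alpha_{D+1}}2(\xi'-\xi)+\frac{\beta_D}2\,\mathbb 1[\xi\ne\xi'].\tag{3}$$
So we can express a reward for $\xi\ne\xi'$ if $D$ is a rise, and a reward for $\xi=\xi'$ if $D$ is a fall. We call such a reward a *link*.

Say that the jumps of $\alpha$ are *polynomially dense* if there is a polynomial $Q$ such that $[x,Q(x)]$ contains a jump for every $x\ge1$.

**Theorem 11.** *Let $\alpha$ be a polynomial-time computable sequence of non-negative rationals, and consider winner determination on single-peaked profiles.*

1. *If $\alpha$ is non-increasing or eventually constant, the problem is solvable in polynomial time.*
2. *If $\alpha$ is non-decreasing and not eventually constant, the problem is W[1]-hard with parameter $k$.*
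3. *In all other cases, a polynomial-time algorithm for weighted approval profiles would yield a polynomial-time algorithm that solves Max-Cut on all $\nu$-vertex graphs, for infinitely many $\nu$. If the jumps are polynomially dense, the problem is NP-hard.*

*In (3), unweighted approval ballots suffice if the numerator and denominator of $\alpha_i$ are bounded by a polynomial in $i$.*

*Proof.* A non-increasing sequence has width $0$. If all jumps are at most $c$, then Proposition 5(3) with $h=k$ bounds the width by $2c+2$. So (1) follows from Theorem 4. Part (2) is Theorem 9.

For (3), let $G=([\nu],E)$ be a graph, with edges numbered $0,\dots,|E|-1$. Put $\Lambda=L+2d+1$, and choose jumps
$$D_1\ge\Lambda,\qquad D_2\ge2D_1,\qquad D_3\ge\nu^2D_2.$$
The first two are constants. A *site* is a triple $(i,j,\ell)$ with $i\ge0$, $0\le j<|E|$ and $\ell\in\{0,1\}$. Its *base level* is
$$\Lambda+iD_3+jD_2+\ell D_1.$$
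Distinct sites have base levels at least $\Lambda$ apart. Sites that differ by one in a single coordinate have base levels that differ by a jump.

We place at most one cell at each site. The level of its left port exceeds the base level by an *offset* between $0$ and $d$. A cell holds at most $d+1$ members, so these levels can be realised with filler runs of length at least $L$.

*Vertices.* For each vertex $a$, put $A$-cells with offset $0$ at all sites $(ad,j,0)$. Join consecutive ones by links of weight $|E|+1$. When these links are satisfied, each bit in the row equals the first bit $\xi_a$, up to a known complementation.

*Edges.* Suppose that edge number $j$ is $\{a,a'\}$ with $a<a'$. Consider the path of sites
$$(ad,j,0),\ (ad,j,1),\ (ad+1,j,1),\ \dots,\ (a'd,j,1),\ (a'd,j,0).$$
It has at least $d+1$ inner sites, and no other row or path uses them. Fill them with $A$-cells of offset $0$, and join consecutive cells by links of weight $1$. Each link prescribes the parity of its two bits. So, depending on the parity of the two end bits, the largest number of links that can be satisfied is either all of them or all but one.

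We can exchange these two outcomes by modifying $d+1$ consecutive inner cells. Replace the first by a $C$-cell whose ports have offsets $0$ and $d$. Replace the next $d$ by $B$-cells whose ports have offsets
$$(d-1,d),\ (d-2,d-1),\ \dots,\ (0,1).$$
The path passes through the $C$-cell from left port to right port, and through each $B$-cell from right port to left port. Every link still joins two ports of equal offset, so it uses the same jump as before. The $C$-cell complements the bit, and the $B$-cells preserve it.

Make this modification where needed so that, when the vertex rows are satisfied, all links of the path can be satisfied exactly if $\xi_a\ne\xi_{a'}$. We can always satisfy all rows while losing at most $|E|$ on the paths, so an optimum satisfies all rows. The optimal value is therefore a known constant plus the size of a maximum cut of $G$.

*Size.* There are $O(\nu D_3)$ candidates, and the construction takes time polynomial in $\nu$ and $D_3$. If the jumps are polynomially dense, we can always find a suitable $D_3$ of polynomial size, which gives NP-hardness. In general, each jump $D\ge D_2$ lies in $[\nu^2D_2,4\nu^2D_2]$ for $\nu=\lfloor\sqrt{D/D_2}\rfloor$. So searching this range for $D_3$ succeeds for infinitely many $\nu$.

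Finally, the weights are built from constants, from $\alpha_{D_3}$ and $\alpha_{D_3+1}$, and from scaling factors polynomial in $m$, $f(k)$ and $1/|\beta_{D_3}|$. Under the last hypothesis of the theorem, they can be scaled to polynomially bounded integers. ∎

For example, exchanging the first two weights of Proportional Approval Voting gives $(\frac12,1,\frac13,\frac14,\dots)$. This rule is NP-hard on unweighted single-peaked approval ballots.

## 6 Some Extensions

**Personal Weights.** Voters may have different weight vectors. Apply Proposition 2 to each voter, and take the union of their seat graphs. Proposition 3 and Theorem 4 then hold with the width of this union, by the same proofs.

**Circular Axes.** Suppose that the sets $\{c:u_v(c)\ge\theta\}$ are arcs of a circle. After cutting the circle, each arc is an interval or the complement of an interval $I$. A complement scores $f(k-|W\cap I|)$. Up to a constant, this is the score of $I$ under the vector $(-\alpha_k,\dots,-\alpha_1)$, whose $d$-th difference is $\beta_{k-d}$.

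Section 3 allows negative entries, so the previous paragraph applies. Non-increasing vectors still give width $0$, recovering the result of Peters and Lackner (2020). The hypothesis of Proposition 5(3) with $h=k/b$, for an integer $b$, is invariant under $d\mapsto k-d$. So the median, Hurwicz, Olympic and interquartile rules are tractable on a circle too.

**Weights Sampled from a Polynomial.** Another way to specify a rule is to stretch one shape over the $k$ positions. For polynomial shapes we again get a full classification.

**Theorem 12.** *Let $\varphi$ be a rational polynomial that is non-negative on $[0,1]$, and let $\alpha_i=\varphi(i/k)$. Assuming FPT ≠ W[1], this rule can be evaluated in polynomial time on single-peaked profiles if and only if $\varphi$ is non-increasing on $[0,1]$.*

*Proof.* If $\varphi$ is non-increasing, the width is $0$. Otherwise there are rationals $\delta>0$ and $\theta$ such that $\varphi$ is strictly monotone on $[0,\delta]$ and strictly increasing on $[\theta,\theta+\delta]\subseteq[0,1]$.

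Suppose first that $\varphi$ increases on $[0,\delta]$. Take the blocks of Section 4 with $d=1$ and $D=(2\kappa+1)M$, and let $k_0$ be the resulting committee size. Put $k=\lceil k_0/\delta\rceil$, and append $k-k_0$ filler blocks of size one. Then $0<\alpha_1<\dots<\alpha_{k_0}$. The proofs of Propositions 7 and 8 use convexity only on $\{0,\dots,k_0\}$, and blocks of size one satisfy the required bound trivially. So the reduction of Theorem 9 applies.

Suppose instead that $\varphi$ decreases on $[0,\delta]$. Given a graph on $\{0,\dots,\nu-1\}$, put $k=\lceil2\nu/\delta\rceil$. Take $k$ consecutive pairs of candidates, with one voter approving each pair. Since $\alpha_1>\alpha_2$, the optimal committees choose one candidate from each pair. This gives $A$-cells with ports at levels $0,\dots,k-1$. Since $\alpha_1>0$, singleton intervals express all functions of one bit, and (3) provides links.

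The index $\nu$ is a fall, so heavy links make the bits of levels congruent modulo $\nu$ equal. For each edge $\{a,a'\}$, choose $D\in[\theta k,\theta k+\nu)$ with $D\equiv a'-a\pmod\nu$. Then $D$ is a rise and $a+D<k$. A link between levels $a$ and $a+D$ rewards cutting this edge. So the problem is NP-hard, and FPT ≠ W[1] implies P ≠ NP. ∎

**The $t$-th Favourite.** Besides the bound in the table, Proposition 5(3) with $h=k$ and $c=t$ bounds the width of this rule by $2t+2$. So for every $t$, it can be evaluated on single-peaked profiles in time $m^{O(\sqrt k)}N^{O(1)}$. Although it has only two jumps, it is not tractable for all $t$ unless P = NP.

**Theorem 13.** *If $t$ is part of the input, the $t$-th favourite rule is NP-hard on unweighted single-peaked approval ballots.*

*Proof.* Consider maximising a function of bits indexed by a $w\times w$ grid. The function is a sum of one-bit terms and of terms $J\cdot\mathbb 1[\xi\ne\xi']$ on grid edges, with polynomially bounded integer coefficients.

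This problem is NP-hard. Independent Set is NP-hard on planar graphs of maximum degree three (Garey and Johnson 1977), and a subdivision of such a graph can be embedded in a grid of polynomial size in polynomial time (Valiant 1981). Reward each original vertex by its bit. Along each subdivided edge, heavily reward equality on all grid edges but one. On the remaining grid edge, put $-2\xi\xi'=\mathbb 1[\xi\ne\xi']-\xi-\xi'$.

Now put $h=w+1$, $t=2h$ and $R=2wh$, so that $f(x)=\mathbb 1[x\ge t]$. The axis consists of $h$ pairs, then $R$ triples, then $h$ pairs. Call these *units*, and let $k=2(R+2h)$. Heavily weight every window of $h$ consecutive units.

Let $z_j$ be the number of members in the first $j$ units, minus $2j$. If all windows are satisfied, then $z_j=0$ for $j\le h$ and for $j\ge R+h$, and $z_{j+h}\ge z_j$ throughout. Hence all $z_j$ vanish. So all windows are satisfied exactly when every unit holds two members.

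For a triple $x_1x_2x_3$, the interval consisting of its last two candidates and the next $h-1$ units now scores $1-x_1$. A symmetric interval scores $1-x_3$. Their sum is $x_2$, so a second tier of weights restricts each triple to $\{110,011\}$. These two intervals also express every function of its bit.

The triples are now $B$-cells whose levels advance in steps of two. Triples $i$ and $i+h$ have ports at distances $t-1$ and $t$, which are a rise and a fall. Triples $i$ and $i+h-1$ have ports at distance $t-1$.

Map the grid point $(a,b)\in\{0,\dots,w-1\}^2$ to triple $1+ah+b(h-1)$. This map is injective. By (3), we can express coefficients $J$ of either sign in the $a$-direction, and coefficients $J\ge0$ in the $b$-direction. The grid edges in the $b$-direction form disjoint paths. So we can make their coefficients non-negative beforehand, by complementing bits along these paths. All weights are polynomially bounded. ∎

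## 7 Conclusions

On single-peaked profiles, non-increasing weights form the bottom level of a hierarchy of tractable OWA-based rules, which also contains the median and the usual trimmed means. Under the stated complexity assumptions, bounded width accounts for all tractable rules given by a polynomial-time computable non-negative sequence or by a polynomial shape.

We have not classified families of vectors that depend arbitrarily on $k$, and some families of unbounded width may be tractable. It also remains open whether our lower bounds hold for Borda utilities, and whether the rules of Theorem 9 are NP-hard.
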